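# A COMPLETE SET OF MATRIX NORM INEQUALITIES AND AN AUTOMATIC PROVER FOR TWO MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant and Valiant showed that every true inequality $\prod_i(\sum_j x_j^{a_i}y_j^{b_i})^{c_i}\ge1$ on positive sequences is a product of Hölder and $L_p$ monotonicity inequalities. We ask what replaces this theorem when the sequences become noncommuting positive definite matrices. For any number of matrices, we characterize the Schatten norm inequalities
$$\prod_i\big\|A_{k_i}^{a_i}A_{l_i}^{b_i}\big\|_{p_i}^{c_i}\ge1$$
that hold in every dimension: they are exactly the consequences, up to an arbitrarily small slack, of Hölder's inequality, interpolation, and monotonicity in $p$. For two matrices no slack is needed, and a linear program proves or refutes any such inequality in polynomial time. In particular, we determine which inequalities on two sequences remain true for traces of matrices. We also show that joint convexity and normalization account for all linear inequalities among the $\alpha$-$z$ Rényi divergences of two quantum states.

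**Key words.** Matrix inequalities, Schatten norms, Hölder's inequality, linear programming, Rényi divergence

**AMS subject classifications.** 15A45, 15A60, 47A20, 81P17

## 1. Introduction.

You have analyzed an algorithm for probability distributions, and would now like to run it on quantum states. Each sum $\sum_jx_j^ay_j^b$ in the analysis becomes a trace $\operatorname{tr}A^aB^b$, or some other norm of $A^aB^b$. Your original inequalities could be checked mechanically, by the prover of Valiant and Valiant [16]. Which of them are still true? And if the familiar tools of matrix analysis fail to prove one, should you look for a better tool or for a counterexample?

The difficulty is that one of the two rules on which that prover rests is lost.

**Example 1.** *For sequences, $L_p$ monotonicity gives $\sum_jx_j^2y_j^2\le(\sum_jx_jy_j)^2$. But if $A,B$ are rank one projections with $\operatorname{tr}AB=\frac12$, then $\operatorname{tr}A^2B^2=\frac12>(\operatorname{tr}AB)^2$. The failure persists for nearby positive definite matrices.*

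For $0<p\le\infty$, let $\|X\|_p$ be the $L_p$ norm of the singular values of $X$ (a quasi-norm if $p<1$). We consider inequalities on positive definite matrices $A_1,\dots,A_d$ of the form
$$\prod_{i=1}^r\big\|A_{k_i}^{a_i}A_{l_i}^{b_i}\big\|_{p_i}^{c_i}\ge1,\tag{1}$$
with real $a_i,b_i,c_i$. We call such an inequality *true* if it holds for matrices of every size. The available factors include $\operatorname{tr}A^aB^b=\|A^{a/2}B^{b/2}\|_2^2$, the fidelity $\|A^{1/2}B^{1/2}\|_1$, the dimension $\|I\|_1$, and the quantities defining the Petz, sandwiched and $\alpha$-$z$ Rényi divergences [3]. Adapting a term from [16], the *norm graph* of the matrices is the family of functions
$$F_{kl}(a,b,t)=\log\|A_k^aA_l^b\|_{1/t},\qquad a,b\in\mathbb R,\quad t\ge0.$$

**Definition 1.** *The* basic inequalities *are the following, where the indices $k,l,m$ need not be distinct.*

- *Hölder: $F_{km}(a,c,s+t)\le F_{kl}(a,b,s)+F_{lm}(-b,c,t)$.*
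- *Interpolation: $F_{kl}(\lambda x+(1-\lambda)x')\le\lambda F_{kl}(x)+(1-\lambda)F_{kl}(x')$ for $\lambda\in[0,1]$.*
- *Monotonicity: $F_{kl}(a,b,s)\le F_{kl}(a,b,t)$ for $s\le t$.*

*We also count as basic both directions of the trivial identities $F_{kl}(a,b,t)=F_{lk}(b,a,t)$, $F_{kk}(a,b,t)=F_{kl}(a+b,0,t)$, and $F_{kl}(\lambda a,0,\lambda t)=\lambda F_{kl}(a,0,t)$ for $\lambda\ge0$. An inequality is* derivable *if its logarithm is a finite nonnegative combination of basic inequalities.*

**Example 2.** *Interpolating with the origin, where $F_{kl}$ vanishes, gives the Araki–Lieb–Thirring inequality [2], $\|A^\lambda B^\lambda\|_{p/\lambda}\le\|AB\|_p^\lambda$ for $0<\lambda\le1$. The reverse inequality of Iten, Renes and Sutter [12] consists of two Hölder steps.*

Our main theorem says that no further tool is ever needed. Let
$$\kappa=\|I\|_1\prod_k\|A_k\|_\infty\|A_k^{-1}\|_\infty$$
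be the product of the dimension and the condition numbers.

**Theorem 2.** *For any number of matrices, Inequality (1) is true if and only if, for every $\epsilon>0$, it becomes derivable when its left side is multiplied by $\kappa^\epsilon$.*

For two matrices the derivations are exact, and can be found efficiently.

**Theorem 3.** *For $d=2$, Inequality (1) is true if and only if it is derivable. Given rational $a_i,b_i,c_i,1/p_i$, a polynomial time algorithm outputs either a derivation from $O(r^2)$ basic inequalities, or a witness describing a family of counterexamples.*

The algorithm cannot be replaced by experiments on small matrices, even for inequalities with three factors.

**Example 3.** *The inequality*
$$\|A^2B^{-2}\|_\infty\le\|A^{-2}B^2\|_\infty^{\,n-1}\,\|AB^{-1}\|_\infty^{\,2n}$$
*holds for all matrices of size at most $n$, and fails in size $n+1$ (see Section 3.1).*

For $d\ge3$, we do not know whether the factor $\kappa^\epsilon$ can be removed, or whether the truth of Inequality (1) is decidable.

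### 1.1. Related work.

The closest result is the characterization in [16], which treats commuting matrices. We take from it the plan of describing norm graphs by linear constraints, realizing one tangent plane at a time, concatenating the results, and reading a derivation from the dual. For sequences, a tangent plane is realized by repeating a single number. For matrices, this step is the main difficulty. Other commutative families of product inequalities have been characterized by tropicalization, including homomorphism numbers [6] and power sums [1].

The basic inequalities themselves are known. In particular, Bourin and Lee [7] derive many matrix inequalities from a joint log-convexity theorem, and our short proof of interpolation follows their argument. What is new here is completeness. Related noncommutative results concern other quantities. Linden, Mosonyi and Winter [13] study the inequalities among Rényi entropies of the marginals of one state. Garbe and Wei [9] characterize the matrix words with nonnegative trace. The quantum entropy prover [11] decides whether an inequality follows from a fixed list of entropy inequalities.

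Several of our techniques have ancestors elsewhere. The diagonal dominance in Lemma 9 is the mechanism behind the tropicalization of the positive semidefinite cone [17]. The last step of Lemma 10 is modeled on the telescoping argument of real interpolation [4] and on $K$-closed subspaces [15]. The gradual damping in Section 2.5 was suggested by the cutoffs of [14] and by embezzling states [8].

### 1.2. Organization.

Section 2 proves Theorem 2. Section 3 presents the prover for two matrices and its consequences for traces and divergences. It uses nothing from Section 2 except Lemma 5 and Equation 2.

## 2. Completeness of the basic inequalities.

A *formal norm graph* is any family of real functions $F_{kl}$ on $\mathbb R^2\times[0,\infty)$ that satisfies the basic inequalities. Theorem 2 will follow from the fact that, up to scaling and approximation, all of these come from matrices.

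**Theorem 4.** *Fix a formal norm graph $F$, finitely many tuples $(k,l,a,b,t)$, and $\epsilon>0$. For all large $T$ there are real positive definite matrices such that, at each of these tuples,*
$$\big|T^{-1}\log\|A_k^aA_l^b\|_{1/t}-F_{kl}(a,b,t)\big|<\epsilon.$$

### 2.1. Proof overview of Theorem 4.

The construction has four steps.

1) We reduce to operator norms, and to making one norm large while keeping all the others below their prescribed values.

2) We replace each matrix $A_k$ by a family of seminorms imitating $x\mapsto|A_k^ax|$. This relaxed problem has a one-dimensional solution.

3) We enlarge the space so that one chosen family comes from an actual matrix, while all the other families extend to the larger space.

4) We cycle through the indices, repeating Step 3. This need not terminate, but eigenvectors created in nonadjacent rounds are orthogonal. We may therefore move the eigenvalues slowly toward 1, round by round, and stop when they arrive.

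### 2.2. Proof of Theorem 2 from Theorem 4.

We use two standard facts [5], valid for all exponents in $(0,\infty]$. The first is Hölder's inequality, $\|XY\|_{1/(s+t)}\le\|X\|_{1/s}\|Y\|_{1/t}$. The second is Weyl's inequality: the $L_p$ norm of the eigenvalues of $X$ is at most $\|X\|_p$.

**Lemma 5.** *Every norm graph satisfies the basic inequalities.*

*Proof.* Only interpolation needs an argument, and by continuity we may take $\lambda=\frac12$. Let $X=A^{(a+a')/2}B^{(b+b')/2}$. The positive matrix $X^*X$ is similar to $(A^aB^b)^*(A^{a'}B^{b'})$. The two facts above give
$$\|X\|_{2/(t+t')}^2=\|X^*X\|_{1/(t+t')}\le\|A^aB^b\|_{1/t}\|A^{a'}B^{b'}\|_{1/t'}.\qquad∎$$

Hölder's inequality with a repeated index, together with the identities, derives
$$F_{kl}(x+u)\le F_{kl}(x)+F_{kl}(u)\quad\text{for }u=(a,0,s)\text{ or }u=(0,b,s).\tag{2}$$

*Proof of Theorem 2.* For the "if" direction, apply Lemma 5 and let $\epsilon\to0$.

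For the converse, treat the expressions $F_{kl}(a,b,t)$ as independent symbols. Each contributes degree $a$ in $A_k$ and degree $b$ in $A_l$. Let $E$ be the space of finite linear combinations that have degree zero in every matrix, and let $\mathcal C\subseteq E$ be the cone generated by the basic inequalities. Rescaling the matrices shows that the logarithm $\Phi$ of the left side of a true inequality lies in $E$.

Put $u_k(a)=F_{kk}(a,0,0)$, $\nu=F_{11}(0,0,1)$, and $K=\nu+\sum_k(u_k(1)+u_k(-1))$, so that $K$ stands for $\log\kappa$. Equation 2, monotonicity and the identities derive
$$-u_k(-a)-u_l(-b)\le F_{kl}(a,b,t)\le u_k(a)+u_l(b)+t\nu,$$
as well as $0\le u_k(a)-au_k(1)\le|a|K$ and $0\le\nu\le K$. Thus $F_{kl}(a,b,t)-au_k(1)-bu_l(1)$ lies, derivably, between two multiples of $K$. These elements span $E$, so $K$ is in the algebraic interior of $\mathcal C$.

Suppose $\Phi+\epsilon K\notin\mathcal C$. The Hahn–Banach theorem gives a nonzero linear functional on $E$ that is nonnegative on $\mathcal C$ and nonpositive at $\Phi+\epsilon K$. It is positive at $K$, and hence negative at $\Phi$. Any linear extension to all the symbols is a formal norm graph that violates the inequality. Theorem 4 turns it into a counterexample, which is a contradiction. ∎

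### 2.3. Reduction to operator norms.

An *operator graph* is a family of functions $f_{kl}:\mathbb R^2\to\mathbb R$ satisfying the basic inequalities with all third arguments set to zero. For such a family, $\phi_k(a)=f_{kk}(a,0)$ is convex and positively homogeneous. Hence $\phi_k(a)=\max_{\gamma\in I_k}a\gamma$ for a compact interval $I_k$.

**Proposition 6.** *Fix an operator graph $f$, numbers $R,\epsilon>0$, and a target $(k_0,l_0,a_0,b_0)$ with $|a_0|,|b_0|\le R$. For all large $T$ there are real positive definite matrices of size $e^{o(T)}$ with*
$$\|A_k^aA_l^b\|_\infty\le e^{T(f_{kl}(a,b)+\epsilon)}\quad\text{for all }k,l\text{ and }|a|,|b|\le R,$$
*and $\|A_{k_0}^{a_0}A_{l_0}^{b_0}\|_\infty\ge e^{T(f_{k_0l_0}(a_0,b_0)-\epsilon)}$.*

*Proof of Theorem 4 from Proposition 6.* Let $R$ bound all the given exponents, and consider one of the tuples, $(k_0,l_0,a_0,b_0,t_0)$. Let $\mu\ge0$ be the right derivative at $t_0$ of the nondecreasing convex function $F_{k_0l_0}(a_0,b_0,\cdot)$. Define
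$$f_{kl}(a,b)=\inf_{t\ge0}\big(F_{kl}(a,b,t)-\mu t\big).$$
At the target, the infimum is attained at $t_0$. It is then finite everywhere, because
$$F_{k_0l_0}(a_0,b_0,t)\le F_{k_0k}(a_0,-a,0)+F_{kl}(a,b,t)+F_{ll_0}(-b,b_0,0).$$
Convexity, Hölder's inequality and the identities pass to the infimum, so $f$ is an operator graph.

Apply Proposition 6 with $\epsilon/2$, and tensor the matrices with an identity of size $\lceil e^{\mu T}\rceil$. Now $T^{-1}\log\|A_k^aA_l^b\|_{1/t}$ is at most $F_{kl}(a,b,t)+\epsilon/2+o(1)$ at every tuple. At the chosen tuple it is at least $F_{kl}(a,b,t)-\epsilon/2$. Finally, take the direct sum over all choices of the tuple. Each norm of the direct sum is within a constant factor of the largest norm of a summand. ∎

**Lemma 7.** *For every operator graph there are numbers $\gamma_k$ with $f_{kl}(a,b)\ge\gamma_ka+\gamma_lb$ for all $k,l,a,b$.*

*Proof.* Take any $\gamma_1\in I_1$, and suppose that suitable $\gamma_k$ have been chosen for $k<m$. Let $g_k(c)=\inf_a(f_{km}(a,c)-\gamma_ka)\le\phi_m(c)$. Hölder's inequality gives $g_k(c)+g_l(-c)\ge0$ for $k,l<m$. So the $g_k$ are finite convex functions vanishing at 0, and each of their right derivatives at 0 is at least each of their left derivatives. They therefore have a common subgradient $\gamma_m$ at 0. The inequalities $\gamma_mc\le g_k(c)\le\phi_m(c)$ complete the induction. ∎

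Subtracting these linear functions from $f$ corresponds to rescaling the matrices. We may thus assume from now on that $f\ge0$.

### 2.4. Constructing the matrices one at a time.

For the rest of Section 2, the exponents $a,b,c$ range over $[-R,R]$ unless stated otherwise. We write $X\lesssim Y$ for $X\le e^{o(T)}Y$, uniformly in all exponents, indices and vectors, and $X\approx Y$ if this holds in both directions. All spaces are real Euclidean spaces of dimension $\lesssim1$, and all inclusions are isometric.

A sum of $e^{o(T)}$ nonnegative terms is $\approx$ its largest term. We also use John's theorem: every seminorm on $H$ is within a factor $\sqrt{\dim H}$ of one given by a positive semidefinite form. Let $\Gamma_k\subseteq I_k$ be a grid of $O(T)$ points that contains the endpoints and has gaps at most $1/T$.

**Definition 8.** *A* $k$-scale *on $H$ is a family of seminorms $N_a$ such that*

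*(i) $N_0(x)\approx|x|$ and $|\langle x,y\rangle|\lesssim N_a(x)N_{-a}(y)$;*

*(ii) $N_a\approx\max_{\gamma\in\Gamma_k}e^{Ta\gamma}M_\gamma$ for some seminorms $M_\gamma$.*

*A* system *consists of a $k$-scale $N_{k,a}$, with seminorms $M_{k,\gamma}$, for every $k$, such that*

*(iii) $N_{k,a}\lesssim e^{Tf_{kl}(a,b)}N_{l,-b}$.*

*A positive definite operator $A$ on a subspace $V$* represents *a $k$-scale on $V$ if its spectrum lies in $e^{TI_k}$ and $|A^ax|\approx N_a(x)$ for $x\in V$.*

One-dimensional systems are easy to find. Suppose the convex functions $h_k$ satisfy $h_k(0)=0$ and $h_k(a)\le f_{kl}(a,b)+h_l(-b)$. Taking $l=k$ shows that the slopes of $h_k$ lie in $I_k$, so
$$h_k(a)=\max_{\gamma\in\Gamma_k}\Big(a\gamma+\min_c\,(h_k(c)-c\gamma)\Big)+O(1/T).\tag{3}$$
Since also $h_k(a)+h_k(-a)\ge0$, the seminorms $e^{Th_k(a)}|x|$ form a system on $\mathbb R$. By Hölder's inequality this applies, for each $l$ and $\beta\in I_l$, to
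$$h_k^{l,\beta}(a)=\min_c\,\big(f_{kl}(a,c)-\beta c\big).$$
Here $h_l^{l,\beta}(a)=\beta a$, so this system imitates an eigenvector of $A_l$ with eigenvalue $e^{T\beta}$.

We first show that a single scale always comes from an operator on a larger space.

**Lemma 9.** *Let $N$ be a $k$-scale on $H$, represented on a subspace $V$ by $A_V$. There is a positive definite operator $A$ on a space $H'\supseteq H$ that extends $A_V$, has spectrum in $e^{TI_k}$, and satisfies $|A^ax|\approx N_a(x)$ for $x\in H$.*

*Proof.* Let $P$ be the orthogonal projection onto $V$. If $V\neq0$, then (i) gives
$$N_a(Px)\approx|A_V^aPx|=\sup_{0\ne y\in V}\frac{\langle x,y\rangle}{|A_V^{-a}y|}\lesssim N_a(x).$$
Hence $N_a(x)\approx N_a(Px)+N_a(x-Px)$, and it suffices to treat $V^\perp$ and take a direct sum with $A_V$. So assume $V=0$.

By John's theorem we may assume $M_\gamma(x)^2=G_\gamma(x,x)$ for positive semidefinite forms $G_\gamma$. Put $S_c=\sum_\gamma e^{Tc\gamma}G_\gamma$ for all real $c\ne0$, and let $S_0$ be the inner product of $H$. There is a number $2\le C\lesssim1$ such that $S_0$ is within a factor $C$ of $\sum_\gamma G_\gamma$, and
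$$|S_{a+b}(x,y)|\le C\sqrt{S_{2a}(x,x)\,S_{2b}(y,y)}\quad\text{for all real }a,b\ge-R.\tag{4}$$
Indeed, Equation 4 follows from Cauchy–Schwarz when $a+b\neq0$, and from (i) when $a+b=0$.

Let $Q=4nC$ and $\tau=R/n$, where the integer $n$ tends to infinity so slowly that $n^2\log Q=o(T)$. On the space $H'$ of tuples $(x_{-n},\dots,x_n)$ of vectors of $H$, define
$$\mathcal B_\sigma(x,y)=\sum_{i,j}Q^{(i+j+\sigma)^2}S_{(i+j+\sigma)\tau}(x_i,y_j),\qquad\sigma\in\{0,1\}.$$
By Equation 4, an off-diagonal term of $\mathcal B_\sigma(x,x)$ has magnitude at most $CQ^{-(i-j)^2}\le\frac1{4n}$ times the geometric mean of the corresponding diagonal terms. So each form lies between $\frac12$ and $\frac32$ times its diagonal part, and is positive definite.

Give $H'$ the inner product $\mathcal B_0$, and embed $H$ isometrically as coordinate 0. Define the positive definite operator $Z$ by $\mathcal B_0(Zx,y)=\mathcal B_1(x,y)$, and set $A=Z^{1/\tau}$. Comparing the diagonal parts shows that the spectrum of $Z$ is within a factor $Q^{O(n)}$ of $e^{T\tau I_k}$. Thus the spectrum of $A$ is within a factor $Q^{O(n^2)}\approx1$ of $e^{TI_k}$.

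For $i<n$, the operator $Z$ shifts a vector in coordinate $i$ to coordinate $i+1$. Therefore, for $x\in H$ and $|i|\le n$,
$$|A^{i\tau}x|^2=Q^{4i^2}S_{2i\tau}(x,x)\approx N_{i\tau}(x)^2.$$
Changing the exponent by at most $\tau$ changes each side by a factor $e^{O(\tau T)}\approx1$, so $|A^ax|\approx N_a(x)$ for all $a$. Moving each eigenvalue to the nearest point of $e^{TI_k}$ preserves this. ∎

The next lemma is the core of the proof. It carries the other scales along to the larger space.

**Lemma 10.** *Let $N$ be a system on $H$ whose $k$-scale is represented on a subspace $V$ by $A_V$. There is a system $N'$ on a space $H'\supseteq H$, with $N'\approx N$ on $H$, whose $k$-scale is represented on all of $H'$ by an extension of $A_V$.*

*Proof.* **1. The new space.** For each $l$ and $\beta\in\Gamma_l$, define a seminorm on $H$ by
$$L_{l,\beta}(v)=\inf\sum_se^{T(f_{kl}(a_s,c_s)-\beta c_s)}N_{k,-a_s}(u_s).\tag{5}$$
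The infimum is over finite decompositions $v=\sum_su_s$ in $H$ and exponents $a_s,c_s$. By (ii) and (iii),
$$M_{l,\beta}\lesssim e^{-T\beta c}N_{l,c}\lesssim e^{T(f_{kl}(a,c)-\beta c)}N_{k,-a},$$
and so $M_{l,\beta}\lesssim L_{l,\beta}$. Using John's theorem, choose for each $(l,\beta)$ at most $\dim H$ linear functionals $\psi$ with $|\psi|\le L_{l,\beta}\lesssim\max_\psi|\psi|$. They satisfy
$$|\psi(v)|\le e^{Th_k^{l,\beta}(a)}N_{k,-a}(v).\tag{6}$$

For each chosen $\psi$, adjoin to $H$ a new basis vector $y_\psi$. Declare these vectors orthonormal, with $\langle y_\psi,v\rangle=\eta\psi(v)$ for $v\in H$. Since $|\psi(v)|\lesssim|v|$, a sufficiently small $\eta\approx1$ makes this an inner product within a factor 2 of that of the orthogonal sum. Extend the $k$-scale by
$$N_{k,a}\Big(v+\sum_\psi z_\psi y_\psi\Big)=\max\Big\{N_{k,a}(v),\ \max_\psi|z_\psi|e^{Th_k^{l,\beta}(a)}\Big\},$$
where $(l,\beta)$ is the pair belonging to $\psi$. This is again a $k$-scale: Equation 6 bounds the cross terms in (i), and Equation 3 gives (ii). Lemma 9 now provides $H'$ and $A$.

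**2. A first system on $H'$.** Let $\xi$ range over an orthonormal eigenbasis of $A$, with eigenvalues $e^{T\gamma_\xi}$. Combining one-dimensional systems gives the system
$$\bar N_{l,b}(x)=\max_\xi e^{Th_l^{k,\gamma_\xi}(b)}|\langle x,\xi\rangle|,$$
in which $\bar N_{k,a}(x)\approx|A^ax|$. By Equation 3, it satisfies (ii) with
$$\bar M_{l,\beta}(x)=\max_\xi\omega_{l,\beta}(\xi)|\langle x,\xi\rangle|,\qquad\omega_{l,\beta}(\xi)=\min_{a,c}e^{T(f_{kl}(a,c)-a\gamma_\xi-c\beta)}.$$
If $\psi$ belongs to $(l,\beta)$, then $|\langle y_\psi,\xi\rangle|\le\min_ae^{-Ta\gamma_\xi}|A^ay_\psi|\lesssim\omega_{l,\beta}(\xi)$. Expanding $\psi(v)=\eta^{-1}\langle y_\psi,v\rangle$ in the eigenbasis therefore yields
$$M_{l,\beta}\lesssim L_{l,\beta}\lesssim\bar M_{l,\beta}\quad\text{on }H.\tag{7}$$
In particular, $N\lesssim\bar N$ on $H$.

**3. Restoring the values on $H$.** Define
$$N'_{l,b}(x)=\inf_{v\in H}\big(N_{l,b}(v)+\bar N_{l,b}(x-v)\big).$$
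Since $N\lesssim\bar N$ on $H$, we have $N'\approx N$ there. Property (iii), and the relations $N'_{l,0}(x)\approx|x|$ and $N'_{k,a}(x)\approx|A^ax|$, hold because they hold for both $N$ and $\bar N$.

To finish (i), note that (iii) gives, for all $y\in H'$,
$$|\langle y,\xi\rangle|\le\min_ae^{-Ta\gamma_\xi}|A^ay|\lesssim e^{Th_l^{k,\gamma_\xi}(b)}N'_{l,-b}(y).$$
Thus $|\langle z,y\rangle|\lesssim\bar N_{l,b}(z)N'_{l,-b}(y)$ for all $z,y\in H'$ and all $b$. Given decompositions $x=v+\bar x$ and $y=v'+\bar y$ with $v,v'\in H$, write
$$\langle x,y\rangle=\langle\bar x,y\rangle+\langle v,\bar y\rangle+\langle v,v'\rangle.$$
Apply the last estimate to the first two terms, and (i) for $N$ to the third. Taking infima proves (i) for $N'$.

**4. Property (ii).** Fix $l$ and omit it from the subscripts of $M$, $\bar M$ and $L$. Put
$$M'_\beta(x)=\inf_{v\in H}\big(M_\beta(v)+\bar M_\beta(x-v)\big).$$
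Then $e^{Tb\beta}M'_\beta\lesssim N'_{l,b}$ for every $\beta$. For the converse, list $\Gamma_l$ as $\beta_1<\beta_2<\cdots$. Suppose that $b$, $x$ and vectors $v_i\in H$ satisfy
$$e^{Tb\beta_i}\big(M_{\beta_i}(v_i)+\bar M_{\beta_i}(x-v_i)\big)\le1\quad\text{for all }i.\tag{8}$$
We must show $N'_{l,b}(x)\lesssim1$, which we do by finding one vector that can replace every $v_i$.

Let $\delta_i=v_{i+1}-v_i$. The gaps of the grid are at most $1/T$, so $\bar M_{\beta_i}\approx\bar M_{\beta_{i+1}}$. Equations 7 and 8 then give $e^{Tb\beta_i}L_{\beta_i}(\delta_i)\lesssim1$. By Equation 5, there is a decomposition $\delta_i=\sum_su_s$ in $H$ with
$$\sum_se^{T(f_{kl}(a_s,c_s)+(b-c_s)\beta_i)}N_{k,-a_s}(u_s)\lesssim1.$$
On the other hand, the definition of $\bar M_\beta$ gives, for every $\beta$,
$$e^{Tb\beta}\bar M_\beta(u_s)\lesssim e^{T(f_{kl}(a_s,c_s)+(b-c_s)\beta)}N_{k,-a_s}(u_s).$$
Let $\delta_i^+$ be the sum of the $u_s$ with $c_s\ge b$, and let $\delta_i^-$ be the sum of the others. Comparing the last two displays,
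$$e^{Tb\beta}\bar M_\beta(\delta_i^+)\lesssim1\ \text{ for }\beta\ge\beta_i,\qquad e^{Tb\beta}\bar M_\beta(\delta_i^-)\lesssim1\ \text{ for }\beta\le\beta_i.$$
Now set $v=v_1+\sum_i\delta_i^-\in H$. For each $j$,
$$v-v_j=\sum_{i\ge j}\delta_i^--\sum_{i<j}\delta_i^+,$$
and so $e^{Tb\beta_j}\bar M_{\beta_j}(v-v_j)\lesssim1$. By Equation 7 the same bound holds with $M_{\beta_j}$. Hence Equation 8 holds, up to $\lesssim$, with $v$ in place of every $v_i$. Taking the maximum over $i$ gives $N_{l,b}(v)+\bar N_{l,b}(x-v)\lesssim1$. ∎

### 2.5. Proof of Proposition 6.

Start from the system on $H_0=\mathbb R$ given by
$$h_k(a)=f_{kl_0}(a,b_0)-\phi_{l_0}(b_0).$$
Choose $\Lambda$ with all $I_k\subseteq[-\Lambda,\Lambda]$, and fix an integer $n>R\Lambda/\epsilon$. For $j=1,\dots,nd$, obtain $H_j$ by applying Lemma 10 to $H_{j-1}$ with $k\equiv j\pmod d$. When $j>d$, take $V=H_{j-d}$ with the operator already built there; otherwise take $V=0$. The number of steps does not depend on $T$, so all accumulated losses are $e^{o(T)}$.

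The result is a system $N$ on $H_{nd}$. Its $k$-scale is represented on $H_{k+(n-1)d}$ by an operator $B_k$ that preserves each $H_{k+sd}$ with $0\le s<n$. For each $k$, choose an orthonormal basis of $H_{nd}$ divided into *levels* $0,\dots,n$, as follows.

- For $s<n$, the vectors of level at most $s$ span $H_{k+sd}$, and satisfy $B_k\xi=e^{T\gamma_\xi}\xi$.
- The remaining vectors have level $n$, and for them we put $\gamma_\xi=0$.

Define $A_k$ on this basis by
$$A_k\xi=e^{T(1-s/n)\gamma_\xi}\,\xi\qquad\text{for }\xi\text{ of level }s.$$

Let $\xi$ have level $s$ in the $k$th basis and $\zeta$ have level $s'$ in the $l$th basis. We claim that
$$|\langle\xi,A_k^aA_l^b\zeta\rangle|\lesssim e^{T(f_{kl}(a,b)+R\Lambda/n)}.\tag{9}$$
If $s'\ge s+2$, then $\xi\in H_{k+sd}\subseteq H_{l+(s'-1)d}$, so $\xi\perp\zeta$ and the left side is zero. The case $s\ge s'+2$ is symmetric. So assume $|s-s'|\le1$. If one of the levels is $n$, the left side is at most $e^{TR\Lambda/n}$, which suffices because $f\ge0$. Otherwise, (i) and (iii) give
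$$|\langle\xi,\zeta\rangle|\lesssim N_{k,-a}(\xi)\,e^{Tf_{kl}(a,b)}N_{l,-b}(\zeta)\approx e^{T(f_{kl}(a,b)-a\gamma_\xi-b\gamma_\zeta)}.$$
Put $\lambda=1-s/n$. Since $|\langle\xi,\zeta\rangle|\le|\langle\xi,\zeta\rangle|^\lambda$, the left side of Equation 9 is at most
$$e^{TR\Lambda/n}\Big(e^{T(a\gamma_\xi+b\gamma_\zeta)}|\langle\xi,\zeta\rangle|\Big)^\lambda\lesssim e^{T(\lambda f_{kl}(a,b)+R\Lambda/n)}.$$
Again $f\ge0$ gives the claim. Summing Equation 9 over the $e^{o(T)}$ pairs $(\xi,\zeta)$ proves the upper bounds.

For the lower bound, let $x$ be a unit vector of $H_0$. Since $A_k=B_k$ on $H_k\supseteq H_0$, we have $|A_k^ax|\approx e^{Th_k(a)}$ for every $k$. Therefore
$$\|A_{k_0}^{a_0}A_{l_0}^{b_0}\|_\infty\ge\frac{|A_{k_0}^{a_0}x|}{|A_{l_0}^{-b_0}x|}\approx e^{Tf_{k_0l_0}(a_0,b_0)}.$$
This proves Proposition 6, and with it Theorems 4 and 2. ∎

## 3. An automatic prover for two matrices.

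Write $A,B$ for the two matrices and $F$ for $F_{12}$. By the trivial identities, Inequality (1) takes the form $\sum_ic_iF(x_i)\ge0$, with $x_i=(a_i,b_i,t_i)$. The variable $y_i$ below stands for $F(x_i)$.

> **An Inequality Prover for Two Matrices**
>
> Introduce variables $y_j,\alpha_j,\beta_j,\alpha'_j,\beta'_j$ and $\mu_j,w_j\ge0$ for $j\le r$. For all $i,j$, impose
> $$\begin{aligned}\alpha_ja_i+\beta_jb_i+\mu_jt_i-w_j&\le y_i,\\ \alpha_ja_i+\beta'_jb_i+\mu_jt_i&\le y_i,\\ \alpha'_ja_i+\beta_jb_i+\mu_jt_i&\le y_i,\\ \alpha_ja_j+\beta_jb_j+\mu_jt_j-w_j&\ge y_j.\end{aligned}$$
> 1. If some solution has $\sum_ic_iy_i\le-1$, output "false", with this solution as the witness.
> 2. Otherwise output "true", with the derivation of Lemma 11.

The first and last constraints describe a tangent plane at $x_j$. Unlike the planes that arise from commuting matrices, it may pass below the origin. The middle constraints require two companion planes through the origin, each sharing two of its three slopes.

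### 3.1. Analysis of the prover.

**Lemma 11.** *If no solution has $\sum_ic_iy_i\le-1$, the inequality can be derived from $O(r^2)$ basic inequalities.*

*Proof.* The constraints are homogeneous, so $\sum_ic_iy_i\ge0$ on all solutions. By Farkas' lemma, this inequality is a nonnegative combination of the constraints. Fix $j$, and let $\lambda_i,\nu_i,\nu'_i,m$ be the multipliers of the four kinds of constraint. Write $|\lambda|=\sum_i\lambda_i$, and similarly for $\nu$ and $\nu'$. Put $u=\sum_i\nu_ix_i$ and $u'=\sum_i\nu'_ix_i$.

All variables other than the $y_i$ must cancel. This says that the second coordinate of $u$ and the first coordinate of $u'$ vanish, and that
$$|\lambda|\le m,\qquad mx_j+(0,0,s)=\sum_i\lambda_ix_i+u+u'\quad\text{for some }s\ge0.\tag{10}$$
The desired inequality is the sum over $j$ of the inequalities
$$mF(x_j)\le\sum_i(\lambda_i+\nu_i+\nu'_i)F(x_i).\tag{11}$$
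We derive each of them in $O(r)$ steps.

Homogeneity on the plane $b=0$ and interpolation give $F(u)\le\sum_i\nu_iF(x_i)$, and similarly for $u'$. If $m>0$, rescale so that $m=1$. Monotonicity and Equation 2 give
$$F(x_j)\le F\Big(\sum_i\lambda_ix_i\Big)+F(u)+F(u').$$
Interpolation, with weight $1-|\lambda|$ at the origin, bounds the first term by $\sum_i\lambda_iF(x_i)$. If $m=0$, then $\lambda=0$, and we use $0=F(0)\le F(u+u')\le F(u)+F(u')$. ∎

For counterexamples, a product of plane rotations takes the place of the construction of Section 2. Such products are the standard form of unitary Hessenberg matrices [10].

**Lemma 12.** *Fix real $\alpha,\beta,\alpha',\beta'$, a number $w\ge0$, and an integer $n\ge1$. There are positive definite matrices $A,B$ of size $n+1$, depending on $T$, such that for all fixed $a,b,p$, the quantity $T^{-1}\log\|A^aB^b\|_p$ is at least $\alpha a+\beta b-w$, and as $T\to\infty$ is at most*
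$$\max\{\alpha a+\beta b-w,\ \alpha a+\beta'b,\ \alpha'a+\beta b\}+\frac{|b(\beta-\beta')|}n+o(1).$$

*Proof.* Index the coordinates by $0,\dots,n$. Let $U=G_1G_2\cdots G_n$, where $G_i$ rotates coordinates $i-1$ and $i$ by an angle with sine $\theta=e^{-Tw/n}$. In the expansion of this product, at most one term contributes to each entry, and we find
$$|U_{ij}|\le\theta^{|j-i|},\qquad U_{ij}=0\ \text{ for }j<i-1,\qquad|U_{0n}|=\theta^n.\tag{12}$$
Put $\alpha(i)=\alpha+\frac in(\alpha'-\alpha)$ and $\beta(j)=\beta'+\frac jn(\beta-\beta')$, and define
$$A=\operatorname{diag}(e^{T\alpha(i)}),\qquad B=U\operatorname{diag}(e^{T\beta(j)})U^*.$$
The matrix $A^aB^bU$ has entries $e^{T(a\alpha(i)+b\beta(j))}U_{ij}$. The entry $(0,n)$ gives the lower bound.

For $i\le j$, the logarithm of the magnitude of an entry, divided by $T$, is at most $a\alpha(i)+b\beta(j)-(j-i)w/n$. This is affine in $(i,j)$. Its values at the corners $(0,n)$, $(0,0)$, $(n,n)$ are the three terms of the maximum. For $j=i-1$, the bound for the entry $(i,i)$ increases by at most $|b(\beta-\beta')|/n$. Finally, the norm is within a constant factor of the largest entry. ∎

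*Proof of Theorem 3.* Suppose a solution has $\sum_ic_iy_i\le-1$. For each $j$, apply Lemma 12 to $\alpha_j,\beta_j,\alpha'_j,\beta'_j,w_j$, and tensor with an identity of size $\lceil e^{T\mu_j}\rceil$. By the constraints, the direct sum of these pairs satisfies
$$T^{-1}\log\|A^{a_i}B^{b_i}\|_{1/t_i}=y_i+O(1/n)+o(1)\quad\text{for every }i.$$
It violates the inequality once $n$, and then $T$, are large. In the other case, Lemma 11 gives a derivation, and the inequality is true by Lemma 5. The linear program has $O(r)$ variables and $O(r^2)$ constraints, so the solution or the multipliers can be found in polynomial time. ∎

We can now verify Example 3. Let $X=A^2B^{-2}$ have size $m\le n$, and note that $\|X^{-1}\|_\infty=\|A^{-2}B^2\|_\infty$. The product of the singular values of $X$ is $\det(AB^{-1})^2\le\|AB^{-1}\|_\infty^{2m}$. Hence
$$\|X\|_\infty\le\|X^{-1}\|_\infty^{m-1}\|AB^{-1}\|_\infty^{2m}\quad\text{and}\quad1\le\|X^{-1}\|_\infty\|AB^{-1}\|_\infty^2,$$
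which together give the inequality.

In size $n+1$, take $U$ as in Equation 12, $A=\operatorname{diag}(1,\theta,\dots,\theta^n)$ and $B=UAU^*$, and let $\theta\to0$. The entries of $A^aB^{-a}U$ are $\theta^{a(i-j)}U_{ij}$. So $\|AB^{-1}\|_\infty=O(1)$ and $\|A^{-2}B^2\|_\infty=O(\theta^{-1})$, while $\|A^2B^{-2}\|_\infty\ge\theta^{-n}$.

### 3.2. A geometric interpretation for traces.

We return to the opening question. In [16], a derivation is pictured as a game in the plane of exponents, with one move for averaging points and one for moving along rays through the origin. For matrices, the averaging move survives, and the radial move is replaced by moves parallel to the axes.

**Corollary 13.** *Let $\ell(a,b)=\log\operatorname{tr}A^aB^b$. An inequality $\sum_ic_i\ell(v_i)\ge0$, with $v_i\in\mathbb R^2$, is true if and only if it is a finite nonnegative combination of convexity inequalities for $\ell$ and of* slides
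$$\ell(v+\lambda u)\le\ell(v)+\lambda\ell(u),\qquad\lambda\ge0,\quad u\text{ on a coordinate axis}.$$

*Proof.* We have $\ell(v)=2F(v,\frac12)$, where $F$ is the norm graph of $A^{1/2},B^{1/2}$. So $\ell$ is convex, and slides follow from Equation 2, homogeneity and monotonicity.

Conversely, we derive Equation 11 when every $t_i=\frac12$, now regarding $u$ and $u'$ as points of the plane. If $m=1$, Equation 10 gives $|\lambda|\le1\le|\lambda|+|\nu|+|\nu'|$. Choose $\vartheta\in[0,1]$ so that the weights $\lambda_i+\vartheta\nu_i+\vartheta\nu'_i$ sum to 1, and let $v$ be the corresponding average of the $v_i$. Then $v_j=v+(1-\vartheta)(u+u')$. Slide from $v$ along $u/|\nu|$ and $u'/|\nu'|$, omitting terms of zero weight, and apply convexity at these three points. If $m=0$, then $u=u'=0$. In this case we need only convexity and $\ell(0)\ge0$, which is a slide. ∎

**Example 4.** *The inequality used to illustrate the game in [16], which comes from the analysis of the instance-optimal identity tester, reads*
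$$\ell(2,-\tfrac13)+2\ell(1,0)\le2\ell(2,-\tfrac23)+\tfrac32\ell(0,\tfrac23).$$
*Its derivation there uses a radial move that is invalid for matrices. The inequality is nevertheless true. It is the sum of the slide $\ell(2,-\frac13)\le\ell(2,-\frac23)+\frac12\ell(0,\frac23)$ and the convexity inequality $2\ell(1,0)\le\ell(2,-\frac23)+\ell(0,\frac23)$.*

### 3.3. Rényi divergences.

For positive definite $\rho,\sigma$ of trace 1, let
$$q_{\rho,\sigma}(s,z)=2z\log\big\|\rho^{s/(2z)}\sigma^{(1-s)/(2z)}\big\|_{2z},\qquad s\in\mathbb R,\quad z>0.$$
The $\alpha$-$z$ Rényi divergence of order $s\neq1$ is $q_{\rho,\sigma}(s,z)/(s-1)$. The Petz and sandwiched divergences are the cases $z=1$ and $z=s$ [3]. The following corollary determines all linear inequalities among these quantities.

**Corollary 14.** *Each $q_{\rho,\sigma}$ is jointly convex and vanishes at $s=0$ and $s=1$. Conversely, on any finite set of points, every real function $q$ on $\mathbb R\times(0,\infty)$ with these properties is a limit of positive multiples of functions $q_{\rho,\sigma}$.*

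*Proof.* The function $q_{\rho,\sigma}(s,z)=2zF\big((s,1-s,1)/(2z)\big)$ is a perspective of a convex function, so it is convex. At $s=0$ and $s=1$ it is the logarithm of a trace equal to 1.

For the converse, add $(0,1)$ and $(1,1)$ to the finite set. Write a tangent plane of $q$ at a point of the set as $\alpha s+\beta(1-s)-2wz$. It is nonpositive on the lines $s=0$ and $s=1$, so $\alpha,\beta\le0\le w$. A tangent plane at $(1,1)$ vanishes on the line $s=1$, and so has the form $\beta_1(1-s)$. With $\beta'=\alpha+\beta_1$ we get
$$\alpha s+\beta'(1-s)=\alpha+\beta_1(1-s)\le q(s,z).$$
Symmetrically, $\alpha's+\beta(1-s)\le q(s,z)$ for some $\alpha'$.

Apply Lemma 12 at each point and take the direct sum. The resulting $A,B$ satisfy $T^{-1}q_{A,B}=q+O(1/n)+o(1)$ on the set, where $q_{A,B}$ is defined by the same formula. The two added points show that $T^{-1}\log\operatorname{tr}A$ and $T^{-1}\log\operatorname{tr}B$ are $O(1/n)+o(1)$. Normalizing the traces therefore preserves the estimate. ∎
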